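\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bT}{\mathbf T}
\newcommand{\bH}{\mathbf H}
\newcommand{\bs}{\mathbf s}
\newcommand{\cP}{\mathscr P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Hurwitz stability with non-Hermitian Markov parameters]{A dimension-free Hurwitz stability criterion for matrix polynomials with non-Hermitian Markov parameters}
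\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ni, Hu and Zhan proved that a normalized column reduced matrix polynomial with Hermitian Markov parameters is Hurwitz stable if and only if two rectangular block Hankel matrices are positive definite. We remove the Hermitian assumption and determine the cost of doing so. From the same Hankel matrices we build definiteness tests of length $L=1,2,\dots$, each of which implies stability and reduces to their test in the Hermitian case. A stable polynomial with stability margin $\delta$, at distance $d$ from the Hermitian class, passes once $L$ is of order $1+(d/\delta^4)^{1/3}$ if $d\le\delta$, and of order $\delta^{-1}(1+\log(d/\delta))$ otherwise. The constants depend on the degree and on a normalization bound, but not on the size of the coefficients. In every degree at least two, no dimension-free rational definiteness test improves the first order, and the second is optimal up to the logarithm. We also show that the Hermitian parts of the two Hankel matrices give the exact inertia under a smallness condition of sharp order.
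\end{abstract}

\maketitle

\section{Introduction}

Let
\begin{equation}\label{F}
F(\lambda)=A_0\lambda^n+A_1\lambda^{n-1}+\cdots+A_n,\qquad A_j\in\CC^{p\times p},
\end{equation}
be a regular matrix polynomial of degree $n\ge1$, with $A_0$ possibly singular. Its finite eigenvalues are the zeros of $\det F(\lambda)$, and $F$ is Hurwitz stable if they all have negative real part. Equivalently, every solution of $A_0y^{(n)}+\cdots+A_ny=0$ tends to zero.

A real scalar polynomial is Hurwitz stable exactly when two Hankel matrices of its Markov parameters are positive definite \cite[Chapter XV, Theorem 17]{Gan}. Zhan and Dyachenko \cite{ZD} extended this to monic matrix polynomials with Hermitian Markov parameters. Ni, Hu and Zhan \cite[Theorems 4.8 and 4.9]{NHZ} then replaced monic by column reduced polynomials, using two rectangular block Hankel matrices $\bH_0,\bH_1$ of total order $N=\deg\det F$. Zhan, Ni, Ke and Hu \cite{ZNKH} have since refined the inertia formula and characterized quasi-stability, still under the Hermitian assumption. Choque-Rivero \cite{CR} treats the monic case through continued fractions with positive definite coefficients, and obtains further criteria by completing a polynomial to one of that type.

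The criterion of \cite{NHZ} is \emph{dimension-free}: its matrices are formed from the coefficients by block operations whose number does not depend on $p$. Its hypothesis, however, is a system of equations, which an arbitrarily small perturbation can destroy. The effect of such perturbations is examined numerically in \cite[Example 4.14]{NHZ}. Exact criteria without symmetry are classical, but they use the scalar polynomial $\det F$, an auxiliary factorization \cite{LT}, or the solution of a Lyapunov equation \cite{WF}.

This paper determines how far the Hankel criterion extends as a dimension-free test. Let $\delta$ be the stability margin of $F$, and let $d$ be its distance from the polynomials with Hermitian Markov parameters. All our constants depend only on $n$ and on a bound $M$ for the coefficients and for certain inverses of leading coefficients (see Section~\ref{Sec2}).

We start from the Hermitian part of $\bH=\bH_0\oplus\bH_1$, apply an iteration that fixes $\bH$ in the Hermitian case, and average $L$ of the iterates. This gives a test by two Hermitian matrices of order $N$. Every polynomial that passes it is stable. Conversely, every stable polynomial passes it once $L\ge1$ exceeds a constant multiple of
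\begin{equation}\label{Lambda}
\Lambda(d,\delta):=\begin{cases}(d/\delta^4)^{1/3},&d\le\delta,\\ \delta^{-1}\bigl(1+\log(d/\delta)\bigr),&d>\delta\end{cases}
\end{equation}
(Theorem~\ref{ThmHurwitz}). The case $d=0$ is \cite[Theorem 4.9]{NHZ}.

The exponents in \eqref{Lambda} are intrinsic to the problem. For monic polynomials of any degree $n\ge2$, and $M$ large enough, the smallest dimension-free rational definiteness test that certifies all stable polynomials with given bounds $d$ and $\delta\le1$ has size of exact order $1+(\min\{d,\delta\}/\delta^4)^{1/3}$ (Theorem~\ref{ThmOptimal}). In particular, no single test of this kind characterizes stability.

We also find when no correction is needed. Let $h>0$ be the least singular value of the Hermitian part of $\bH$. If the skew-Hermitian parts of the Markov parameters have norm at most $ch^2$, or if $d\le ch$, then this Hermitian part gives the exact inertia of $F$ (Theorem~\ref{ThmInertia}). Neither power of $h$ can be lowered in general.

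Several of the tools are classical. We use Fuhrmann's polynomial model \cite{Fuh}, and the iteration is Smith's \cite{Smith}, started at the Hankel matrix. That it eventually certifies a stable observable system is standard Lyapunov theory. The contributions here are the bound \eqref{Lambda}, the matching lower bound, and the inertia theorem. The lower bound uses the sensitivity of nonnormal spectra to perturbations of low rank, familiar from Toeplitz and circulant matrices \cite{TE}.

Section~\ref{Sec2} fixes the notation. Section~\ref{Sec3} derives energy estimates for non-Hermitian finite Hankel matrices. Section~\ref{Sec4} constructs the tests and proves the three theorems. The extremal polynomials are built in Appendix~\ref{App}.

\section{Preliminaries}\label{Sec2}

Vectors carry the Euclidean norm and matrices the spectral norm. The norm of a vector polynomial is that of its coefficient vector, and $\|F\|:=\max_j\|A_j\|$. For a square matrix $Y$ we write
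\[
\re Y:=\tfrac12(Y+Y^*),\qquad \im Y:=\tfrac1{2\ii}(Y-Y^*),\qquad Y[x]:=x^*Yx,
\]
and $\sigma_{\min}(Y)$ is its least singular value. If $Y$ is Hermitian, $\pi(Y)$ and $\nu(Y)$ count its positive and negative eigenvalues. The numbers of eigenvalues of $F$ with negative, positive and zero real part, with multiplicities, are $\gamma'_-(F)$, $\gamma'_+(F)$ and $\gamma'_0(F)$. We need the inertia theorem for the Stein inequality.

\begin{lemma}[{\cite[Section 13.2]{LaT}}]\label{Stein}
Let $Y$ be Hermitian and $Y-V^*YV\succ0$. Then $V$ has $\pi(Y)$ eigenvalues inside the unit circle, $\nu(Y)$ outside it, and none on it.
\end{lemma}

Let $n_1,\dots,n_p$ be the column degrees of $F$. The $k$-th column of the matrix $F_{\rm hcdc}$ is the coefficient of $\lambda^{n_k}$ in the $k$-th column of $F$. If $F_{\rm hcdc}$ is nonsingular, $F$ is called column reduced, and then $N:=n_1+\cdots+n_p=\deg\det F$.

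We recall the construction of \cite{NHZ}. In the $k$-th column of $F$, collect the terms whose exponents have the parity of $n_k$. They form a matrix polynomial $D$, and we put $S:=F-D$. The rational matrix $Z:=SD^{-1}$ is odd and strictly proper. The Markov parameters $\bs_k$ are defined by
\[
Z(\lambda)=\sum_{j\ge0}z_j\lambda^{-j-1},\qquad z_{2k}=(-1)^k\bs_k,\quad z_{2k+1}=0.
\]
The matrix $\bH_0$ is indexed by the pairs $(i,k)$ with $0\le 2i<n_k$, and $\bH_1$ by those with $0<2i+1<n_k$. Their entries are
\[
(\bH_0)_{(i,k),(j,l)}=(\bs_{i+j})_{kl},\qquad (\bH_1)_{(i,k),(j,l)}=(\bs_{i+j+1})_{kl}.
\]
Put $\bH:=\bH_0\oplus\bH_1\in\CC^{N\times N}$.

For $M\ge1$, let $\cP(n,M)$ be the set of matrix polynomials $F$ of degree $n$, \emph{of any size $p$}, such that $\|F\|\le M$ and the principal submatrix of $F_{\rm hcdc}$ on each nonempty set
\[
\mathcal N_j:=\{k:n_k\le j\},\qquad 0\le j\le n,
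\]
has an inverse of norm at most $M$. For monic $F$ this only says $\|F\|\le M$. In \cite{NHZ}, a regular polynomial is first normalized, without changing its finite eigenvalues, so that $F_{\rm hcdc}$ is nonsingular and upper triangular. Every such polynomial of degree $n$ lies in $\cP(n,M)$ for some $M$.

From now on $n$ and $M$ are fixed. The letters $c$ and $K$ denote positive constants that depend only on $n$ and $M$ and may change from line to line. For $F\in\cP(n,M)$ define
\begin{gather*}
\eps=\eps(F):=\max_{0\le k<n}\|\im\bs_k\|,\qquad h=h(F):=\sigma_{\min}(\re\bH),\\
\delta=\delta(F):=\inf_{\omega\in\RR}\sigma_{\min}(F(\ii\omega)),\qquad d=d(F):=\min_{\widehat F}\|F-\widehat F\|.
\end{gather*}
Here $\widehat F$ runs over the members of $\cP(n,M)$ that have the size and column degrees of $F$ and satisfy $\eps(\widehat F)=0$. This set is compact and contains $D$. The hypothesis of \cite{NHZ} gives $\eps=d=0$. The margin $\delta$ is the distance from $F$, under constant perturbations, to the polynomials with an imaginary eigenvalue. Note that $\delta\le M$.

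\section{Non-Hermitian finite Hankel matrices and energy estimates}\label{Sec3}

Let $F\in\cP(n,M)$, and let $\mathscr X$ be the space of vector polynomials whose $k$-th entry has degree less than $n_k$. We identify $\mathscr X$ with $\CC^N$ through the basis
\begin{equation}\label{basis}
(-1)^{\lfloor a/2\rfloor}\lambda^ae_k,\qquad 0\le a<n_k,
\end{equation}
listing the even exponents first.

Any $f\in\CC[\lambda]^p$ can be reduced to $\mathscr X$ modulo $D\,\CC[\lambda]^p$. For $j=\deg f,\dots,0$ in turn, subtract the combination of the vectors $\lambda^{j-n_k}De_k$ with $n_k\le j$ that cancels the coefficient of $\lambda^j$ in the entries $k$ with $n_k\le j$. This requires only the inverses in the definition of $\cP(n,M)$. Since $\deg\det D=N=\dim\mathscr X$, we obtain $\CC[\lambda]^p=\mathscr X\oplus D\,\CC[\lambda]^p$. Let $\Pi$ be the associated projection onto $\mathscr X$.

For $f=\sum_bf_b\lambda^b\in\mathscr X$ and $u\in\CC^p$, set
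\begin{equation}\label{TBC}
\bT f:=\Pi(\lambda f),\qquad \bB u:=\Pi u,\qquad \bC f:=\sum_bz_bf_b,\qquad \bA:=\bT-\bB\bC.
\end{equation}
Let $J$ be the unitary involution $f(\lambda)\mapsto f(-\lambda)$ of $\mathscr X$.

\begin{proposition}\label{ProModel}
The following statements hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item $\det(\lambda-\bA)$ is a constant multiple of $\det F(\lambda)$, and $\bA+2\bB\bC=-J\bA J$.
\item The matrices $\bT,\bB,\bC,\bA,\bH$ and $\bs_0,\dots,\bs_{n-1}$ have norm at most $K$. They are $K$-Lipschitz functions of $F$ when the size and column degrees are fixed. In particular, $\eps\le Kd$.
\item The entry of $\bH x$ belonging to the vector \eqref{basis} is $\pm(\bC\bT^ax)_k$.
\item $\|\im\bH\|+\|\re(\bH\bT)\|+\|\bH\bB-\bC^*\|\le K\eps$.
\end{enumerate}
\end{proposition}

\begin{proof}
The formula for $\bC f$ makes sense for every vector polynomial and gives the coefficient of $\lambda^{-1}$ in $Zf$. It vanishes on $D\,\CC[\lambda]^p$, because $ZD=S$. Hence $\bC\bT^j\bB=z_j$, that is, $Z(\lambda)=\bC(\lambda-\bT)^{-1}\bB$. The operator $\bT$ is multiplication by $\lambda$ on $\CC[\lambda]^p/D\,\CC[\lambda]^p$, so its characteristic polynomial is proportional to $\det D$. Thus $\det(\lambda-\bA)=\det(\lambda-\bT)\det(I+Z)$ is proportional to $\det F$.

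Each column of $D$ is even or odd, so $\Pi$ commutes with $\lambda\mapsto-\lambda$. Therefore $J\bT J=-\bT$ and $J\bB=\bB$. Also $\bC J=\bC$, since $z_j=0$ for odd $j$. This proves (i).

Divide the $k$-th columns of $D$ and $S$ by $\lambda^{n_k}$ and expand in $\lambda^{-1}$. This expresses $z_0,\dots,z_{2n-1}$ through the $A_j$, coordinate projections and $F_{\rm hcdc}^{-1}$, using a number of sums and products that depends only on $n$. The reduction above does the same for $\Pi$ on polynomials of degree at most $n$, with the inverses of the principal submatrices. All these inverses are bounded, hence Lipschitz, and (ii) follows.

For vector polynomials $f,g$ put
\[
[f,g]:=\sum_{a,b}(-1)^ag_a^*z_{a+b}f_b=\sum_a(-1)^ag_a^*\,\bC(\lambda^af).
\]
The matrix of this form in the basis \eqref{basis} is $\bH$, which gives (iii). Moreover, $[\Pi f,g]=[f,g]$ and $[\lambda f,g]=-[f,\lambda g]$. Only even values of $a+b$ contribute to the sum, so
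\begin{equation}\label{skew}
\bigl|[f,g]-\overline{[g,f]}\bigr|\le K\eps\|f\|\,\|g\|\qquad\text{if }\deg f+\deg g\le2n-1.
\end{equation}
This bounds $\im\bH$. For $f\in\mathscr X$ and $u\in\CC^p$ we have
\[
2\re(\bH\bT)[f]=[\lambda f,f]-\overline{[f,\lambda f]},\qquad f^*(\bH\bB-\bC^*)u=[u,f]-\overline{[f,u]}.
\]
So \eqref{skew} also bounds the other two terms of (iv).
\end{proof}

Fix a number $r=r(n,M)\ge1$ with $r\ge2\|\bA\|$ for all $F\in\cP(n,M)$.

\begin{proposition}\label{ProResolvent}
If $F$ has no imaginary eigenvalue, then $\delta>0$ and
\[
\|(\ii\omega-\bA)^{-1}\|\le\frac{K}{\delta(1+|\omega|)},\qquad\omega\in\RR.
\]
\end{proposition}

\begin{proof}
Since $F$ is column reduced, $F^{-1}$ is proper, so $\delta>0$. For $|\omega|\ge r$ the estimate follows from $\|\bA\|\le r/2$ and $\delta\le M$. Let $\lambda_0=\ii\omega$ with $|\omega|\le r$, let $(\lambda_0-\bA)f=g$, and put $u:=\bC f$. There is a vector polynomial $v$ with
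\[
(\lambda_0-\lambda)f+u-g=Dv.
\]
Multiplying by $Z$ and taking polynomial parts, denoted by $(\cdot)_+$, gives
\[
(\lambda_0-\lambda)(Zf)_+-u-(Zg)_+=Sv.
\]
Add the two equations at $\lambda_0$. Then $F(\lambda_0)v(\lambda_0)=-g(\lambda_0)-(Zg)_+(\lambda_0)$, so $\|v(\lambda_0)\|\le K\|g\|/\delta$. With $\varphi(\lambda):=g(\lambda)+D(\lambda)v(\lambda_0)$, the first equation shows that
\[
f=\Pi\,\frac{\varphi(\lambda)-\varphi(\lambda_0)}{\lambda_0-\lambda}.
\]
Hence $\|f\|\le K\|g\|/\delta$.
\end{proof}

We pass to discrete time by setting
\begin{equation}\label{UVE}
\begin{gathered}
U:=(r+\bA)(r-\bA)^{-1},\qquad W:=2\sqrt r\,\bC(r-\bA)^{-1},\\
V:=U^n,\qquad E:=\sum_{j=0}^{n-1}U^{*j}W^*WU^j\succeq0.
\end{gathered}
\end{equation}
For Hermitian $Y$ and $y=(r-\bA)^{-1}x$, direct expansion gives
\begin{equation}\label{Cayley}
Y[x]-Y[Ux]=-4r\,\re(Y\bA)[y].
\end{equation}

Let $\widehat F$ attain the minimum in the definition of $d$, and mark its matrices with a hat. Then $\widehat\bH$ is Hermitian and $\|\widehat\bH-\bH\|\le Kd$. The polynomial $\widehat F$ is used only in the proofs, not in the tests.

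\begin{proposition}\label{ProEnergy}
For all $x\in\CC^N$,
\begin{align}
\|\bH x\|&\le K\bigl(E[x]^{1/2}+\eps\|x\|\bigr),\label{Ea}\\
\bigl|(\re\bH)[x]-(\re\bH)[Vx]-E[x]\bigr|&\le K\eps\|x\|^2,\label{Eb}\\
\bigl|\widehat\bH[x]-\widehat\bH[Vx]-E[x]\bigr|&\le Kd\|x\|\bigl(E[x]^{1/2}+d\|x\|\bigr).\label{Ec}
\end{align}
\end{proposition}

\begin{proof}
Put $w:=(r-\bA)^{-n}x$ and
\[
y_j:=(r-\bA)^{-1}U^jx=(r+\bA)^j(r-\bA)^{n-1-j}w,\qquad0\le j<n.
\]
Then $E[x]=4r\sum_j\|\bC y_j\|^2$. The polynomials $(r+\lambda)^j(r-\lambda)^{n-1-j}$ span those of degree less than $n$, so $\|\bC\bA^aw\|\le KE[x]^{1/2}$ for $a<n$. Since $\bT^a=\bA^a+\sum_{i<a}\bT^{a-1-i}\bB\bC\bA^i$, Proposition~\ref{ProModel}(iii) yields $\|\bH w\|\le KE[x]^{1/2}$.

By Proposition~\ref{ProModel}(iv), the matrices $\bH\bT+\bT^*\bH$ and $\bC-\bB^*\bH$ have norm at most $K\eps$. Thus $\|\bH\bA y\|\le K(\|\bH y\|+\eps\|y\|)$ for every $y$. Applying this at most $n$ times gives
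\begin{equation}\label{Hy}
\|\bH x\|+\sum_{j<n}\|\bH y_j\|\le K\bigl(E[x]^{1/2}+\eps\|x\|\bigr),
\end{equation}
which contains \eqref{Ea}.

By \eqref{Cayley}, every Hermitian $Y$ satisfies
\[
Y[x]-Y[Vx]-E[x]=-4r\sum_{j<n}\bigl(\re(Y\bA)+\bC^*\bC\bigr)[y_j].
\]
For $Y=\re\bH$, the matrix on the right has norm at most $K\eps$ by Proposition~\ref{ProModel}(iv). This proves \eqref{Eb}. The same statement for $\widehat F$ reads $\re(\widehat\bH\widehat\bA)+\widehat\bC^*\widehat\bC=0$. Subtracting it and using Proposition~\ref{ProModel}(ii), we obtain
\[
\bigl|\bigl(\re(\widehat\bH\bA)+\bC^*\bC\bigr)[y]\bigr|\le Kd\|y\|\bigl(\|\bH y\|+\|\bC y\|+d\|y\|\bigr).
\]
Now \eqref{Ec} follows from \eqref{Hy} and $\eps\le Kd$.
\end{proof}

\section{Hurwitz stability and non-Hermitian Markov parameters}\label{Sec4}

We first construct the tests, then prove the criteria, and finally show that the length of the tests is optimal.

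\subsection{Construction of the test matrices}

Let $F\in\cP(n,M)$ and let $L\ge1$ be an integer.

\begin{enumerate}[label=\textbf{Step \arabic*},align=left,leftmargin=*]
\item Form $\bH=\bH_0\oplus\bH_1$ from the Markov parameters, and $V$ and $E$ from \eqref{TBC} and \eqref{UVE}.
\item Put $Y_0:=\re\bH$ and $Y_{j+1}:=E+V^*Y_jV$.
\item Take the average $\bH^{(L)}:=L^{-1}(Y_L+\cdots+Y_{2L-1})$.
\end{enumerate}

We say that $F$ \emph{passes the test of length $L$} if
\begin{equation}\label{Test}
\bH^{(L)}\succ0\qquad\text{and}\qquad\bH^{(L)}-V^{*L}\bH^{(L)}V^L\succ0.
\end{equation}
The test requires no knowledge of $d$ or $\delta$. Both matrices have order $N$, but they need not be Hankel when $\eps>0$.

\begin{remark}
If $L$ is a power of two, Steps 2 and 3 need only $O(1+\log L)$ matrix products. Indeed, $P_L:=\sum_{j<L}V^{*j}EV^j$ and $R_L:=\sum_{j<L}Y_j$ satisfy
\[
\bH^{(L)}=P_L+L^{-1}V^{*L}R_LV^L,\quad R_{2L}=R_L+L\bH^{(L)},\quad P_{2L}=P_L+V^{*L}P_LV^L.
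\]
\end{remark}

\subsection{Inertia and Hurwitz stability criteria}

We begin with the range in which $\re\bH$ needs no correction.

\begin{theorem}\label{ThmInertia}
There is $c=c(n,M)>0$ with the following property. Let $F\in\cP(n,M)$ satisfy $h>0$, and suppose that $\eps\le ch^2$ or $d\le ch$. Then
\[
\gamma'_-(F)=\pi(\re\bH_0)+\pi(\re\bH_1),\qquad\gamma'_+(F)=\nu(\re\bH_0)+\nu(\re\bH_1),\qquad\gamma'_0(F)=0.
\]
Moreover, every finite eigenvalue $\lambda$ of $F$ satisfies $|\re\lambda|\ge ch$.
\end{theorem}

\begin{proof}
Put $Y:=\re\bH$ under the first hypothesis and $Y:=\widehat\bH$ under the second. Since $h\le K$ and $\eps\le Kd$, in both cases $\eps+\|Y-\bH\|\le Kch$. For small $c$, the matrix $Y$ therefore has the inertia of $\re\bH$, and \eqref{Ea} gives
\begin{equation}\label{coercive}
h\|x\|+\|Yx\|\le KE[x]^{1/2}.
\end{equation}
So the right-hand side of \eqref{Eb} in the first case, and of \eqref{Ec} in the second, is at most $E[x]/2$ for small $c$. Hence $Y-V^*YV\succeq E/2\succ0$.

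The eigenvalues of $V$ are the numbers $\mu=((r+\lambda)/(r-\lambda))^n$, where $\lambda$ runs over those of $F$. Lemma~\ref{Stein} now gives the three formulas. If $\bA x=\lambda x$ with $x\ne0$, then $|\lambda|\le r/2$, and \eqref{coercive} yields
\[
\tfrac12E[x]\le\bigl|1-|\mu|^2\bigr|\,|Y[x]|\le K|\re\lambda|\,E[x]/h.
\]
This proves the last assertion.
\end{proof}

\begin{remark}
For small $c$ the hypotheses imply $\|\im\bH\|<h$. Then $\re\bH+\ii t\im\bH$ has no imaginary eigenvalue for $0\le t\le1$. So, under these hypotheses, $F$ is Hurwitz stable if and only if the spectra of $\bH_0$ and $\bH_1$ lie in the open right half-plane. This is the equivalence tested numerically in \cite[Example 4.14]{NHZ}.
\end{remark}

\begin{example}\label{ExScalar}
For $w>0$ and $\re\kappa>0$, the quadratic formula shows that
\begin{equation}\label{scalar}
\lambda^2+w\lambda+\kappa\ \text{ has a root with }\re\lambda>0\iff(\im\kappa)^2>w^2\re\kappa.
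\end{equation}
Take $\kappa=1+2\ii w$ with $w\le1/2$, and $M=2$. The polynomial is unstable, although $\re\bH=wI_2\succ0$, $\eps=2h^2$ and $d\le2h$. Thus neither power of $h$ in the hypotheses of Theorem~\ref{ThmInertia} can be lowered. Replacing $\ii$ by $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ gives a real example. In the other direction, $\lambda I_2+\left[\begin{smallmatrix}1&4\\0&1\end{smallmatrix}\right]$ is stable and has an indefinite $\re\bH$.
\end{example}

For arbitrary stable $F$ we need the following estimate. It rests on the symmetry in Proposition~\ref{ProModel}(i), which holds whether or not the Markov parameters are Hermitian.

\begin{lemma}\label{LemDecay}
Let $F\in\cP(n,M)$ be Hurwitz stable, and put $G:=\sum_{j\ge0}V^{*j}EV^j$. For $x\in\CC^N$ let $t_k:=\sum_{j\ge k}\|V^jx\|^2$. Then
\[
t_0\le K\delta^{-2}G[x],\qquad t_k\le Ke^{-c\delta k}t_0.
\]
In particular, $G\succ0$.
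\end{lemma}

\begin{proof}
The matrix $\bA':=\bA+2\bB\bC=-J\bA J$ has its spectrum in the open right half-plane. By Proposition~\ref{ProResolvent}, its resolvent has norm at most $K/\delta$ on $\ii\RR$. We have
\[
(\lambda-\bA)^{-1}x-(\lambda-\bA')^{-1}x=-2(\lambda-\bA')^{-1}\bB\,\bC(\lambda-\bA)^{-1}x.
\]
The two terms on the left belong to the Hardy spaces of opposite half-planes, so they are orthogonal in $L^2(\ii\RR)$. Plancherel's theorem gives
\begin{equation}\label{observe}
\int_0^\infty\|e^{t\bA}x\|^2\,dt\le K\delta^{-2}\int_0^\infty\|\bC e^{t\bA}x\|^2\,dt.
\end{equation}
For any matrix $R$ with $N$ columns, apply \eqref{Cayley} to the Hermitian solution of $\re(Y\bA)=-R^*R$ and sum along the orbit of $U$. The result is
\[
2\int_0^\infty\|Re^{t\bA}x\|^2\,dt=4r\sum_{j\ge0}\|R(r-\bA)^{-1}U^jx\|^2.
\]
The right-hand side equals $G[x]$ for $R=\bC$ and is at least $ct_0$ for $R=I$. So \eqref{observe} gives the first estimate.

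For $z=(r+\ii\omega)/(r-\ii\omega)$ we have
\[
z-U=\frac{2r}{r-\ii\omega}(\ii\omega-\bA)(r-\bA)^{-1}.
\]
Proposition~\ref{ProResolvent} and the maximum principle give $\|(I-zU)^{-1}\|\le K/\delta$ for $|z|\le1$. Put $\rho:=1+c\delta$ with $c$ small. By a Neumann series, $I-\rho zU$ is invertible for $|z|\le1$, and $\|(I-\rho zU)^{-1}x\|\le2\|(I-zU)^{-1}x\|$. Parseval's identity and $\|U\|\le3$ now yield
\[
\sum_{j\ge0}\rho^{2j}\|U^jx\|^2\le4\sum_{j\ge0}\|U^jx\|^2\le Kt_0.
\]
The second estimate follows.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{ThmHurwitz}
Let $F\in\cP(n,M)$, with no assumption on its Markov parameters.
\begin{enumerate}[label={\rm(\roman*)}]
\item $F$ is Hurwitz stable if and only if it passes the test \eqref{Test} for some $L\ge1$.
\item There is $K_0=K_0(n,M)$ such that a Hurwitz stable $F$ passes the test for every integer $L\ge\max\{1,K_0\Lambda(d,\delta)\}$, with $\Lambda$ as in \eqref{Lambda}.
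\item If $\eps=0$, then $\bH^{(L)}=\bH_0\oplus\bH_1$ for every $L$, and \eqref{Test} holds if and only if $\bH_0\succ0$ and $\bH_1\succ0$.
\end{enumerate}
\end{theorem}

\begin{proof}
If \eqref{Test} holds, Lemma~\ref{Stein} places the spectrum of $V^L$ in the open unit disk, so $F$ is Hurwitz stable. The converse in (i) follows from (ii).

If $\eps=0$, then \eqref{Eb} gives $Y_j=\bH$ for all $j$. If in addition $\bH\succ0$, then $E\succ0$ by \eqref{Ea}, and $\bH-V^{*L}\bH V^L\succeq E$. This proves (iii).

It remains to prove (ii). Let $G$ be as in Lemma~\ref{LemDecay}. It suffices to find $\theta$ and $\sigma$ with $0\le2\theta<\sigma\le1$ such that
\begin{equation}\label{goal}
-\theta G\preceq\bH^{(L)}-G\preceq\theta G,\qquad V^{*L}GV^L\preceq(1-\sigma)G.
\end{equation}
Indeed, the two matrices in \eqref{Test} are then bounded below by $(1-\theta)G$ and $(\sigma-2\theta)G$.

Put $\eta:=d/\delta$ and $\tau:=\delta L$. Fix $x\ne0$ and write
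\[
x_j:=V^jx,\qquad a_j:=(\re\bH)[x_j],\qquad g_j:=G[x_j]=\sum_{i\ge j}E[x_i].
\]
The sequence $g_j$ is nonincreasing, and Lemma~\ref{LemDecay} gives $t_k\le K\delta^{-2}e^{-c\delta k}g_0$. Since $Y_j[x]=g_0-g_j+a_j$, we have
\begin{equation}\label{average}
\bH^{(L)}[x]-G[x]=\frac1L\sum_{j=L}^{2L-1}(a_j-g_j).
\end{equation}

Sum \eqref{Ec} over $x_j,x_{j+1},\dots$, and use the Cauchy--Schwarz inequality and $\|\widehat\bH-\bH\|\le Kd$. This gives
\[
|a_j-g_j|\le Kd\|x_j\|^2+Kd\bigl(\sqrt{t_jg_j}+dt_j\bigr).
\]
From \eqref{Ea} we also have $|a_j|\le K\|x_j\|E[x_j]^{1/2}+Kd\|x_j\|^2$. Averaging these two bounds over $k\le j<k+l$, we obtain
\begin{align}
\frac1l\sum_{j=k}^{k+l-1}|a_j-g_j|&\le K\Bigl(\frac\eta{\delta l}+\eta+\eta^2\Bigr)e^{-c\delta k}g_0,\label{W1}\\
\frac1l\sum_{j=k}^{k+l-1}|a_j|&\le\frac K{\delta l}\Bigl(\sqrt{g_0(g_k-g_{k+l})}+\eta g_0\Bigr)e^{-c\delta k}.\label{W2}
\end{align}
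By monotonicity, $g_{k+l}$ is at most the sum of the two left-hand sides. Let $\eta_0\in(0,1]$ be a constant to be chosen.

\emph{Case 1: $\eta\le\eta_0$.} Here $\tau\ge K_0\eta^{1/3}$. If $K_0\ge1$, then $\eta/\tau+\eta+\eta^2\le3\eta^{2/3}$. Use \eqref{average} and \eqref{W1} with $k=l=L$, and then \eqref{W1} and \eqref{W2} with $k=0$, $l=L$. For a constant $K_1$ independent of $\eta_0$ and $K_0$, we get
\[
\bigl|\bH^{(L)}[x]-g_0\bigr|\le K_1\eta^{2/3}g_0,\qquad g_L\le\frac{K_1}\tau\sqrt{g_0(g_0-g_L)}+K_1\eta^{2/3}g_0.
\]
Choose $\eta_0$ so that $K_1\eta_0^{2/3}\le1/8$. The second inequality shows that either $g_L\le g_0/2$ or $g_0-g_L\ge\tau^2g_0/(16K_1^2)$. Hence \eqref{goal} holds with
\[
\theta=K_1\eta^{2/3},\qquad\sigma=\min\Bigl\{\frac12,\frac{\tau^2}{16K_1^2}\Bigr\}.
\]
We have $2\theta<\sigma$ provided that $K_0^2>32K_1^3$.

\emph{Case 2: $\eta>\eta_0$.} Now $\tau\ge cK_0(1+\log(1+\eta))$. Since $\delta\le M$, a large $K_0$ ensures $\tau\ge1$ and $L\ge2$. Use \eqref{W1} and \eqref{W2} with $l=\lfloor L/2\rfloor$ and $k=L-l$ to get
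\[
g_L\le K(1+\eta)^2e^{-c\tau}g_0.
\]
Then \eqref{average}, \eqref{W2} with $k=l=L$, and the inequality $g_j\le g_L$ for $j\ge L$ give a bound of the same form for $|\bH^{(L)}[x]-g_0|$. For large $K_0$ both bounds are at most $g_0/4$. So \eqref{goal} holds with $\theta=1/4$ and $\sigma=3/4$.
\end{proof}

\begin{remark}
For Hermitian Markov parameters, (i) and (iii) give \cite[Theorem 4.9]{NHZ}. By (ii), the single test of length one remains necessary and sufficient whenever $\delta>0$ and $d\le c\delta^4$.
\end{remark}

\subsection{Optimality among dimension-free tests}

Consider monic polynomials \eqref{F} of degree $n$. A \emph{formula} is an expression built from $A_1,\dots,A_n$ and scalar multiples of $I_p$ by sums, products, adjoints, inverses and the formation of block matrices. The same expression is used for every $p$. Its \emph{size} is the number of occurrences of $A_1,\dots,A_n$ in it.

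A \emph{dimension-free test} is a formula $\Phi$ with Hermitian values that is defined for at least one scalar polynomial. It \emph{accepts} $F$ if $\Phi(F)$ is defined and positive definite. It is \emph{sound} if it accepts only Hurwitz stable polynomials. Several definiteness conditions can be combined into one by a direct sum.

\begin{theorem}\label{ThmOptimal}
Let $n\ge2$, and let $M$ be sufficiently large in terms of $n$. For $0<\delta_0\le1$ and $d_0\ge0$, consider the sound dimension-free tests that accept every Hurwitz stable monic $F\in\cP(n,M)$ with $\delta(F)\ge\delta_0$ and $d(F)\le d_0$. The least size of such a test lies between $c(1+\mu)$ and $K(1+\mu)$, where
\[
\mu:=\bigl(\min\{d_0,\delta_0\}/\delta_0^4\bigr)^{1/3}.
\]
\end{theorem}

\begin{proof}
\emph{The upper bound.} For monic $F$, the matrices $\bH$, $V$ and $E$ are given by formulas of bounded size. Moreover,
\[
\bH^{(L)}=\sum_{j<2L}V^{*j}(\alpha_jE+\beta_j\re\bH)V^j
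\]
with scalar weights $\alpha_j,\beta_j$. By Horner's scheme, \eqref{Test} is a sound test of size $O(L)$. If $d_0\le\delta_0$, the bound follows from Theorem~\ref{ThmHurwitz}(ii).

If $d_0>\delta_0$, then $\mu=1/\delta_0$, and we replace $\bH^{(L)}$ in \eqref{Test} by $\sum_{j<L}V^{*j}V^j\succ0$. The second quadratic form becomes $t_0-2t_L+t_{2L}$. By Lemma~\ref{LemDecay}, it is positive for $L\ge K/\delta_0$.

\emph{The lower bound.} Let $\Phi$ be a test as in the statement, of size $s$. It accepts $(\lambda+1)^n$ and is sound, so $s\ge1$. We use three properties of $\Phi$.
\begin{enumerate}[label=(\alph*)]
\item $\Phi$ is defined at a direct sum exactly when it is defined at each summand. Its value is then permutation similar to the direct sum of the values.
\item In each size $p$, the domain of $\Phi$ is dense.
\item If $\Phi$ is defined at $F$ and $F'$, and each coefficient of $F-F'$ has rank at most $3$, then $\rank(\Phi(F)-\Phi(F'))\le3s$.
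\end{enumerate}
Property (a) follows by induction on the formula. The domain in (b) is nonempty by (a), and its complement is a real algebraic set. Property (c) follows by induction from
\[
XY-X'Y'=(X-X')Y+X'(Y-Y'),\qquad X^{-1}-X'^{-1}=X^{-1}(X'-X)X'^{-1}.
\]

Choose a large constant $K_2$, then a small constant $a>0$, and put $m:=\lfloor a\mu\rfloor$. Since $s\ge1$, we may assume $m\ge1$. Choose $w=4^{-\ell}$ with $K_2\delta_0^2m\le w<4K_2\delta_0^2m$. As $\mu\le1/\delta_0$,
\begin{equation}\label{parameters}
\sqrt{w/m}\ge\sqrt{K_2}\,\delta_0,\qquad wm\le4K_2a^2,\qquad w^2m\le16K_2^2a^3d_0.
\end{equation}
Thus Proposition~\ref{ProExample} applies. Multiply its three polynomials by $(\lambda+1)^{n-2}$, keeping the names $F,\widehat F,F'$.

This multiplication does not decrease $\delta(F)$, and it increases coefficient norms by a factor of at most $2^n$. It also keeps the Markov parameters of $\widehat F$ Hermitian. Indeed, a monic $P$ of degree $k$ satisfies $(I-Z)(I+Z)^{-1}=(-1)^kP(-\lambda)P(\lambda)^{-1}$. So all its Markov parameters are Hermitian exactly when $P(-\lambda)P(\lambda)^{-1}$ is Hermitian for large real $\lambda$.

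By \eqref{parameters}, $F$ is now stable with $\delta(F)\ge2\delta_0$ and $\|F-\widehat F\|\le d_0/2$. For $M$ large, $\|F\|$ and $\|\widehat F\|$ are less than $M$. The polynomial $F'$ has $m$ scalar summands with a root in the open right half-plane.

By (a) and (b), an arbitrarily small perturbation of the summands of $F'$ brings it into the domain of $\Phi$. Add the same perturbation to $F$. Since $\delta$ is continuous on monic polynomials, $F$ still belongs to the class that $\Phi$ must accept, and the $m$ summands remain unstable.

Now $\Phi(F)\succ0$, so by (c) the matrix $\Phi(F')$ has at most $3s$ nonpositive eigenvalues. By (a) and soundness it has at least $m$. Hence $s\ge m/3\ge a\mu/6$.
\end{proof}

\begin{remark}
Taking $d_0=\delta_0\to0$ shows that no dimension-free test characterizes Hurwitz stability in any degree $n\ge2$. A family of tests of unbounded length, as in Theorem~\ref{ThmHurwitz}, is therefore unavoidable. The lower bound does not apply to procedures that use determinants, traces or individual entries of the coefficients.
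\end{remark}

\appendix

\section{The extremal polynomials}\label{App}

In this appendix $c$ and $K$ are absolute constants. The example consists of $m$ weakly damped oscillators that lose energy through a chain with geometrically increasing damping.

\begin{proposition}\label{ProExample}
Let $m,\ell\ge1$ be integers and $w=4^{-\ell}$, and suppose that $wm$ is below a sufficiently small absolute constant. Then there are monic quadratics $F,\widehat F,F'$ of size $m+\ell$, with $\|F\|,\|\widehat F\|\le K$, such that:
\begin{enumerate}[label={\rm(\roman*)}]
\item all Markov parameters of $\widehat F$ are Hermitian, and $\|F-\widehat F\|\le Kw^2m$;
\item $F-F'$ is a constant matrix of rank at most $3$, and $F'$ is the direct sum of an $\ell\times\ell$ polynomial and $m$ scalar polynomials, each of the latter having a root in the open right half-plane;
\item $F$ is Hurwitz stable and $\delta(F)\ge c\sqrt{w/m}$.
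\end{enumerate}
\end{proposition}

The zeros $\tau_i$ of the Hermite polynomial $H_m$ satisfy $|\tau_i|<\sqrt{2m+1}$, are at least $\pi/\sqrt{2m+1}$ apart, and obey $\sum_{j\ne i}(\tau_i-\tau_j)^{-1}=\tau_i$. These are classical consequences of its differential equation \cite[Chapter VI]{Sz}. Put $x_i:=\tau_i/\sqrt{2m+1}$, in increasing order. Then $|x_i|<1$ and $|x_i-x_j|\ge|i-j|/m$. For complex $\zeta$ with $|\zeta-x_i|\le1/(2m)$, it follows that
\begin{equation}\label{Hermite}
\Bigl|\sum_{j\ne i}\frac1{\zeta-x_j}\Bigr|\le3m+\sum_{j\ne i}\frac m{(i-j)^2}\le7m.
\end{equation}
Let $X:=\operatorname{diag}(x_1,\dots,x_m)$ and $v:=m^{-1/2}(1,\dots,1)^T$.

\begin{lemma}\label{LemX}
\begin{enumerate}[label={\rm(\roman*)}]
\item If $(X-\xi)y=av+f$ with $\xi\in\RR$ and $a\in\CC$, then
\[
\|y\|\le K\sqrt m\,(|a|+|v^*y|)+Km\|f\|.
\]
\item For $0<\beta\le c$, we have $X+\ii\beta vv^*=\Psi\operatorname{diag}(\zeta_1,\dots,\zeta_m)\Psi^{-1}$ with
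\[
|\zeta_i-x_i-\ii\beta/m|<\beta/(2m),\qquad\|\Psi^*\Psi-I\|\le K\beta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) At most one index $i$ has $|x_i-\xi|<1/(2m)$. For the other indices, $y_j=(am^{-1/2}+f_j)/(x_j-\xi)$ and $\sum_j|x_j-\xi|^{-2}\le Km^2$. This bounds their contribution to $\|y\|$. For the exceptional index, write $y_i=\sqrt m\,v^*y-\sum_{j\ne i}y_j$. By \eqref{Hermite} and the Cauchy--Schwarz inequality, the last sum has modulus at most $7\sqrt m\,|a|+Km\|f\|$.

(ii) Near $x_i$, the characteristic equation reads
\[
\zeta-x_i-\frac{\ii\beta}m=\frac{\ii\beta}m(\zeta-x_i)\sum_{j\ne i}\frac1{\zeta-x_j}.
\]
On the circle where the left side has modulus $\beta/(2m)$, the right side has modulus at most $21\beta^2/(2m)$ by \eqref{Hermite}. For $\beta<1/21$, Rouch\'e's theorem gives one eigenvalue $\zeta_i$ in each of these $m$ disjoint disks.

Let the columns $\psi_i$ of $\Psi$ be unit eigenvectors, and put $b_i:=v^*\psi_i$. Then
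\[
(\zeta_i-\bar\zeta_j)\,\psi_j^*\psi_i=2\ii\beta\,\bar b_jb_i.
\]
For $i=j$ this gives $|b_i|^2\le3/(2m)$. For $i\ne j$, the number $(\zeta_i-\bar\zeta_j)^{-1}$ differs from $(x_i-x_j)^{-1}$ by at most $K\beta m/(i-j)^2$. The Montgomery--Vaughan inequality \cite{MV} states that, for real points at least $1/m$ apart, the matrix with zero diagonal and off-diagonal entries $(x_i-x_j)^{-1}$ has norm at most $\pi m$. Hence $\|\Psi^*\Psi-I\|\le(3\beta/m)(\pi m+K\beta m)\le K\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{ProExample}]
Write vectors of $\CC^m\oplus\CC^\ell$ as $u=(u_*,u_1,\dots,u_\ell)$, and set $u_0:=v^*u_*/2$ and $u_{\ell+1}:=0$. Define a Hermitian matrix $Q$ by
\[
(Qu)_*=Xu_*+u_1v,\qquad(Qu)_j=2u_{j-1}+2u_{j+1}\quad(1\le j\le\ell).
\]
Expanding the quadratic form gives
\begin{equation}\label{Qform}
(4\mp Q)[u]\ge2\|u_*\|^2+|u_1|^2+2\sum_{j=1}^\ell|u_{j+1}\mp u_j|^2,
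\end{equation}
so $\|Q\|\le4$. Apply Lemma~\ref{LemX}(ii) with $\beta:=6wm$, which we may assume so small that $\|\Psi\|,\|\Psi^{-1}\|\le2$. With $w_j:=4^jw$, put
\[
\Omega:=\operatorname{diag}(wI_m,w_1,\dots,w_\ell),\qquad\Sigma:=\operatorname{diag}(\sqrt w\,\Psi,\sqrt{w_1},\dots,\sqrt{w_\ell}),
\]
and define
\[
A_2:=\Sigma^{-1}(5+Q)\Sigma,\qquad F:=\lambda^2+\Omega\lambda+A_2,\qquad\widehat F:=\lambda^2+\Sigma^*\Sigma\lambda+A_2.
\]
The matrix $Q$ is block tridiagonal and neighbouring weights have ratio $4$, so $\|A_2\|\le K$.

For $\widehat F$ we have $Z(\lambda)=\lambda\Sigma^*(\lambda^2+5+Q)^{-1}\Sigma$, whose coefficients are Hermitian. Also $\|F-\widehat F\|=w\|\Psi^*\Psi-I\|\le Kw^2m$. This proves (i).

To obtain $F'$, delete the two rank-one blocks of $A_2$ that couple $\CC^m$ and $\CC^\ell$, and add $\ii\beta\Psi^{-1}vv^*\Psi$ to its first diagonal block. The scalar summands are $\lambda^2+w\lambda+5+\zeta_i$. Since $\im\zeta_i>3w$ and $0<\re(5+\zeta_i)<7$, statement (ii) follows from \eqref{scalar}.

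The matrices $\Sigma$ and $\Omega$ commute, so $\Sigma F\Sigma^{-1}=\lambda^2+\Omega\lambda+5+Q$. This quadratic has positive definite coefficients, and hence $F$ is stable. To estimate $\delta(F)$, let $F(\ii\omega)y=f$ and $u:=\Sigma y$. Then
\[
(5+Q-\omega^2+\ii\omega\Omega)u=\Omega^{1/2}f',\qquad\|f'\|\le2\|f\|.
\]
Take the inner product with $u$. The imaginary part gives $|\omega|\,\|\Omega^{1/2}u\|\le\|f'\|$. For $|\omega|\le1/2$, the real part and $\Omega\preceq I$ give $\|u\|\le2\|f'\|$. So, if $\|f\|\le1/4$, then with $\xi:=\omega^2-5$ we have
\begin{equation}\label{Hautus}
(Q-\xi)u=\Omega^{1/2}\varphi,\qquad\|\varphi\|\le1,\qquad\|\Omega^{1/2}u\|\le1.
\end{equation}
We claim that \eqref{Hautus} implies
\begin{equation}\label{claim}
\|u_*\|\le K\sqrt m,\qquad|u_j|\le Kj\quad(1\le j\le\ell).
\end{equation}

If $|\xi|\ge4$, this follows from \eqref{Qform} and $|(Q-\xi)[u]|\le1$. Otherwise write $\xi=4\cos\vartheta$ and put $q_j^\pm:=u_{j+1}-e^{\pm\ii\vartheta}u_j$ for $0\le j\le\ell$. By \eqref{Hautus} and $w_\ell=1$,
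\[
q_j^\pm-e^{\mp\ii\vartheta}q_{j-1}^\pm=\tfrac12\sqrt{w_j}\,\varphi_j,\qquad|q_\ell^\pm|=|u_\ell|\le1.
\]
Since $\sum_j\sqrt{w_j}\le2$, we get $|q_j^\pm|\le2$ for all $j$. In particular, $|u_j|\le|u_0|+2j$.

If $|\xi|\le3$, then $2|\sin\vartheta|\,|u_0|=|q_0^+-q_0^-|\le4$, so $|u_0|\le K$. If $3<|\xi|<4$, the first block row of \eqref{Hautus},
\[
(X-\xi)u_*=-u_1v+\sqrt w\,\varphi_*,
\]
gives $4|u_0|\le2\|u_*\|\le|u_1|+1\le|u_0|+3$, so $|u_0|\le1$. In both cases $u_1$ and $v^*u_*=2u_0$ are bounded. Lemma~\ref{LemX}(i), applied to the same block row, yields $\|u_*\|\le K(\sqrt m+m\sqrt w)\le K\sqrt m$. This proves \eqref{claim}.

Finally, whenever $\|F(\ii\omega)y\|\le1/4$,
\[
\|y\|^2\le4\|\Omega^{-1/2}u\|^2\le\frac Kw\Bigl(m+\sum_{j\ge1}j^24^{-j}\Bigr)\le\frac{Km}w.
\]
This proves (iii).
\end{proof}

\end{document}
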